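# How many dimensions can two timescales fill? Sharp bounds for the Gaussian model manifolds of spiking and non-spiking networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Changing the membrane and synaptic timescales of a neural circuit moves its stationary distribution along a two-dimensional surface. When this surface is embedded using the symmetric Kullback–Leibler divergence, it can bend through as many as $n(n+3)$ directions for a circuit of $n$ populations. A participation ratio counts how many of these directions matter. We ask how large the ratio can be, computing it from the exact spectrum of the embedding over a fixed sector of timescales. For stable linear non-spiking networks with fixed inputs and population size, the largest possible value is of order $\log^3 n$. The upper bound holds for weights of any strength and arbitrarily close to instability. For spiking networks in the Gaussian process approximation, the largest possible value is of order $n^2$, a constant fraction of the embedding space. It is attained by finely tuned excitatory–inhibitory circuits. Low dimensionality is therefore forced in the linear model, while in the spiking model it depends on the connectivity.

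## I. Introduction

Models of biological systems often produce a narrower range of behavior than their complexity suggests. Their predictions tend to form a "hyperribbon," a manifold whose successive widths shrink rapidly [1]. Whenever such a shape is found, one would like to know whether it says something about the system at hand or is shared by every model of the same form.

Crosser and Brinkman [2] found such hierarchies in networks of three neural populations. They varied the membrane and synaptic timescales and embedded the resulting Gaussian stationary distributions by the isKL method of Teoh and colleagues [3]. Out of 18 available dimensions, they reported participation ratios of about 6–8 for spiking networks and about 3–6 for linear non-spiking networks. Three populations cannot show whether either class must stay low-dimensional as circuits grow, or whether the two classes differ in kind.

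Earlier theory does not decide this. The width bounds of Quinn and colleagues [4] concern least-squares models with uniform smoothness, and they control absolute widths. Here the poles of the covariance can approach the sampled region, non-normal weights can amplify fluctuations without bound, and the participation ratio depends on relative widths. Decay estimates are also known for the training manifolds of linear regression [5] and for the singular values of a single Lyapunov solution [6], but these are different objects. To our knowledge, the only bound covering every network of $n$ populations is the embedding dimension $n(n+3)$ itself [3].

In this work we find the order of the largest participation ratio in both classes. We fix the sampled sector, the inputs and the population size. The answer is $\log^3 n$ for stable non-spiking networks and $n^2$ for spiking networks in the Gaussian approximation.

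Sec. II defines the models and Sec. III the embedding. Sec. IV states the results and explains their mechanisms, and Sec. V discusses their scope. The appendices contain the proofs.

## II. Models

### A. Nonlinear Hawkes process

We use the population models of Ref. [2], with $n\ge2$ populations of sizes $N_i\ge1$. The effective connectivity is a real $n\times n$ matrix $W$. In the notation of that paper $W_{IJ}=-J_{\rm self}\delta_{IJ}+pw_{IJ}N_J$, and we treat all of its entries as free. The leak reversal potential is zero, the external drive is $\mu>0$, and $I\in\mathbb R^n$ lists the injected currents. We write

$$b=\tau_s^{-1},\qquad s=\tau_s/\tau_m,\qquad h=\mu\mathbf 1+I/b .$$

Neurons fire at the rate $\phi(x)=\frac12\big(x+\sqrt{x^2+1/2}\big)$, and the mean-field potentials solve

$$sV^{\rm mf}=h+W\phi(V^{\rm mf}).\tag{1}$$

With rates $r=\phi(V^{\rm mf})$ and gains $\Gamma=\operatorname{diag}\phi'(V^{\rm mf})$, the Gaussian process approximation is

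$$dV=-b(s-W\Gamma)(V-V^{\rm mf})\,dt+b\,W\operatorname{diag}\big(\sqrt{r_i/N_i}\big)\,dB_t,\tag{2}$$

where $B_t$ is a standard Brownian motion. Throughout, "spiking network" means Eqs. (1) and (2).

### B. Linear non-spiking model

The non-spiking network obeys

$$dV=b\,[h-(s-W)V]\,dt+b\,Q^{1/2}dB_t,\qquad Q=\operatorname{diag}(\mu/N_i).\tag{3}$$

We measure the signal-to-noise ratio of its input by

$$\sigma=2+\sum_iN_i\,(\mu+I_i^2/\mu),$$

which does not involve $W$.

### C. Stationary distributions

When stable, both models have Gaussian stationary laws, with a mean $m$ and a covariance $\Sigma$. For the non-spiking network,

$$m=(s-W)^{-1}h,\qquad \Sigma=b\,G(s),\qquad G(s)=\int_0^\infty e^{-2st}e^{Wt}Qe^{W^Tt}\,dt .\tag{4}$$

### D. Timescale sampling

As in Ref. [2], we sample an annular sector of the inverse-timescale plane. The ratio $s$ fixes the angle, and $\nu=b\sqrt{1+s^2}$ is the radius. Thus $\theta=(s,\nu)$ ranges over

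$$\Theta=[s_0,s_1]\times[\nu_0,\nu_1],\qquad 0<s_0<s_1,\quad 0<\nu_0<\nu_1 .$$

The sampling density $\rho$ is bounded above and below by positive constants. This includes uniform sampling in radius and angle. A non-spiking network is *stable* if every eigenvalue of $W$ has real part less than $s_0$. No margin is required.

Unless stated otherwise, constants $c,C>0$ and those implied by $\lesssim$ and $\asymp$ depend only on $\Theta$, the bounds on $\rho$, and $\mu$.

## III. isKL Embedding

Let a prime denote evaluation at $\theta'$. The symmetric Kullback–Leibler divergence between two stationary laws is

$$D(\theta,\theta')=\tfrac12\big[K(\theta,\theta')+K(\theta',\theta)\big]-n,$$

$$K(\theta,\theta')=\operatorname{tr}(\Sigma^{-1}\Sigma')+(m-m')^T\Sigma^{-1}(m-m').$$

The principal axes of the embedding are the eigenfunctions of the multidimensional scaling operator

$$T=-\tfrac12\,\Pi D\Pi\quad\text{on }L^2(\rho),$$

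where $\Pi$ subtracts the mean. Positive eigenvalues belong to space-like axes and negative ones to time-like axes. We order them as $|\Lambda_1|\ge|\Lambda_2|\ge\cdots$ and use the participation ratio of Ref. [2],

$$\mathrm{PR}=\frac{\big(\sum_j|\Lambda_j|\big)^2}{\sum_j\Lambda_j^2}.$$

In an exponential family, $D=\sum_i(\eta_i-\eta_i')(\langle t_i\rangle-\langle t_i\rangle')$, where $\eta_i$ are the natural parameters and $t_i$ the sufficient statistics [3]. Each term adds at most two to the rank of $T$. For Gaussians this gives

$$\mathrm{PR}\le\operatorname{rank}T\le n(n+3).\tag{5}$$

The numerical values in Ref. [2] come from a closed formula that assigns two eigenvalues to each sufficient statistic. That formula gives the spectrum of $T$ when the coordinates of different statistics are uncorrelated under $\rho$, but not in general. We always use the spectrum of $T$, which does not depend on the basis chosen for the potentials.

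### Example: uncoupled populations

Taking $n$ independent copies of one population multiplies $D$ by $n$. The manifold is only rescaled, and PR is unchanged. The statistic-by-statistic formula would instead multiply PR by $n$.

### Example: reciprocal non-spiking networks

If $W$ is symmetric and all sizes equal $N$, then $G=\frac{\mu}{2N}(s-W)^{-1}$. The natural parameters $\Sigma^{-1}$ and $\Sigma^{-1}m$ are then combinations of the three functions $s/b$, $1/b$ and $1/b^2$. Hence $\mathrm{PR}\le6$ for every $n$.

## IV. Results

### A. Stable non-spiking manifolds are hierarchical

**Theorem 1.** *Every stable non-spiking network satisfies*

$$\sum_{j>\ell}\Lambda_j^2\le\frac{C\log n}{\ell}\sum_j\Lambda_j^2\qquad\text{for all }\ell\ge C\log^2(n\sigma),\tag{6}$$

*and consequently*

$$\mathrm{PR}\le C\,(\log^3n+\log^2\sigma).$$

The proof is in Appendix B. Its starting point is that a stronger leak makes $G(s)$ smaller in every direction. The dominant parts of the divergence are therefore monotone in $s$, and the singular values of a monotone kernel decay at least harmonically.

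A network could try to evade this by placing separate features at many scales near $s_1$. However, $G$ is a rational function of degree at most $n^2$, which leaves room for only $O(\log n)$ dyadic scales. This accounts for one logarithm. The other two come from squaring a harmonic sum with at most $n(n+3)$ terms.

### B. Chains near the stability boundary attain the bound

In the remaining results all populations have a common size $N$. As in Ref. [2], at most one population receives an injected current.

**Theorem 2.** *In this setting, for every $n$ and $N$ there is a stable non-spiking network with nonnegative weights for which*

$$\mathrm{PR}\ge c\log^3n .$$

The network, built in Appendix C, is a bank of feedforward chains of the kind used in models of memory [7]. Each chain ends in a nearly unstable readout. The precision of that readout switches on at a prescribed value of $s$, and its mean peaks in a layer of prescribed thickness at the edge $s=s_0$. Suitable switching points and thicknesses produce all three logarithms.

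### C. Spiking manifolds can fill their embedding space

**Theorem 3.** *In the same setting, for every $n$ there is a matrix $W$ such that the spiking network (1)–(2) satisfies*

$$c\,n^2\le\mathrm{PR}\le n(n+3)\qquad\text{for every }N\ge1 .$$

*The matrix is triangular with negative diagonal, so the mean-field state is unique and stable for all timescales. Its off-diagonal weights obey Dale's law: each population is either excitatory or inhibitory.*

A single matrix works for all $N$, including the large populations for which the Gaussian approximation is intended.

The mechanism, detailed in Appendix D, is that the timescales decide which populations fall below threshold. A control circuit converts $s$ into one of order $n^2$ patterns of silent output populations. Balanced excitation and inhibition then make the outputs noisy in every direction but one, and that quiet direction depends on the pattern. The divergence becomes proportional to the squared overlap of two patterns. Expanding the square gives a separate axis for each of order $n^2$ pairs of outputs.

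### D. Manifold dimensionality

For fixed $\mu$, injected current and $N$, we have $\sigma=O(n)$. The three theorems then give the following, with constants that may also depend on the current and on $N$.

**Corollary.** *Under these conditions,*

$$\sup_W\mathrm{PR}\asymp\begin{cases}\log^3n&\text{for stable non-spiking networks},\\[2pt] n^2&\text{for spiking networks with nondegenerate stationary laws}.\end{cases}$$

In particular, take $N=1$ and a large target ratio $R$. The smallest non-spiking network that reaches $R$ has $n$ neurons with $\log n\asymp R^{1/3}$. The smallest spiking network has $n\asymp R^{1/2}$.

## V. Discussion

Both model classes are Ornstein–Uhlenbeck processes at each choice of timescales, and both are embedded in a space of the same dimension. Their largest effective dimensions nevertheless differ as a power of $\log n$ differs from a power of $n$. In the linear network, the timescales only shift and rescale a fixed drift matrix. In the spiking network they also move the mean-field state, which changes the gains and so selects among many effective circuits.

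This affects how a measured participation ratio should be read. For a large linear network with fixed inputs and population size, a value far below $n(n+3)$ is guaranteed. For a spiking network it is a property of the particular circuit. Varying only two parameters does not by itself ensure that a few projections will capture the manifold.

### Limitations

Theorem 3 concerns the Gaussian approximation, which is the object embedded in Ref. [2]. It makes no claim about the exact stationary law of the Hawkes process. Both extremal networks use large, finely tuned weights, and the spiking one also uses weak net self-inhibition. The results are worst-case orders of growth under continuous sampling, so they do not predict the values observed for three populations. We do not know whether the term $\log^2\sigma$ in Theorem 1 is necessary. It matters only when $\log\sigma$ exceeds $\log^{3/2}n$.

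### Future directions

It remains to locate random balanced spiking networks between the two extremes, and to find how large PR can be when the weights are bounded. Giving each population its own variable membrane timescale would remove the single ordering of covariances behind Theorem 1, and may change the answer for linear networks.

## Appendix A: Separating the divergence by radial scaling

We identify kernels with integral operators. We write $\|\cdot\|$ for the $L^2$ norm, which for a kernel is the Hilbert–Schmidt norm, and $\|\cdot\|_*$ for the trace norm. Thus $\mathrm{PR}=\|T\|_*^2/\|T\|^2$. We use three standard facts.

- $\|Z\|_*\le(\operatorname{rank}Z)^{1/2}\|Z\|$. Hence $L^2$ convergence at bounded rank implies convergence in trace norm.
- Subtracting the mean in one variable is a rank-one change, and alters $\|Z\|_*$ by at most $\|Z\|$.
- Composition with a bounded operator multiplies each singular value by at most its norm.

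The map $f\mapsto\rho f$ identifies the mean-zero functions in $L^2(\rho)$ with those in $L^2(ds\,d\nu)$. It preserves the bilinear form of $D$ and changes norms by bounded factors. Each $|\Lambda_j|$ therefore changes by a bounded factor, and we may use Lebesgue measure on $\Theta$.

Whenever $\Sigma=bG(s)$, put

$$\langle x,y\rangle_s=x^*G(s)^{-1}y,\qquad|y|_s^2=\langle y,y\rangle_s,\qquad k(s,s')=\operatorname{tr}\big[G(s)^{-1}G(s')\big].$$

Then, for some function $f$,

$$K=\frac{b'}{b}\,k+\frac1b\,|m-m'|_s^2,\qquad-4T=K(\theta,\theta')+K(\theta',\theta)-f(\theta)-f(\theta').\tag{A1}$$

The powers of $\nu$ are linearly independent. So there are bounded functions $\psi_a$ on $[\nu_0,\nu_1]$ with $\int\psi_a(\nu)\,\nu^{a'}d\nu=\delta_{aa'}$ for $a,a'\in\{-3,\dots,1\}$.

**Lemma 1.** *Suppose $\Sigma=bG(s)$ and $m=m_0(s)+m_1(s)/b$. Then $\|k\|\lesssim\|T\|$ and $\|k\|_*\lesssim\|T\|_*$. If $m_1=0$, the kernel $M(s,s')=|m-m'|_s^2$ also satisfies $\|M\|_*-\|M\|\lesssim\|T\|_*$.*

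*Proof.* Integrate $-4T$ against $\psi_{-1}(\nu)\psi_1(\nu')$. Both $f$ terms vanish. Among the other terms, only $(b'/b)k$ contains a positive power of $\nu'$. The result is $k\sqrt{1+s^2}/\sqrt{1+s'^2}$, which proves the first two claims.

If $m_1=0$, integrating against $\psi_{-1}(\nu)\psi_0(\nu')$ leaves $\sqrt{1+s^2}\,M$ plus a function of $s$ alone. Subtracting the mean in $s'$ removes that function. ∎

Below we write

$$\Delta=s_1-s_0,\qquad\bar s=s_0+\Delta/2,\qquad t_i=s_1-2^{-i}\Delta,\qquad q(\theta)=|m|_s^2 .$$

Other symbols are local to each appendix.

## Appendix B: Upper bound for non-spiking networks

### 1. Dependence of the covariance on the leak

The monotonicity and rationality of $G$ are familiar from parametric Lyapunov equations [8]. Together they give part (iii) below, whose constant is independent of $W$.

**Lemma 2.** *Let the network be stable, and let $y(z)=(z-W)^{-1}w$ with $w=\mu\mathbf 1$ or $w=I$.*

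*(i) $G(s)$ is nonincreasing in the positive semidefinite order.*

*(ii) If $s_0\le u<\operatorname{Re}z$, then $y(z)y(z)^*\preceq\dfrac{\sigma}{2(\operatorname{Re}z-u)}\,G(u)$.*

*(iii) If $s>s_0$, then $G\big(s-\frac{s-s_0}{2n^2}\big)\preceq e^{10}\,G(s)$.*

*Proof.* Part (i) is immediate from (4). For (ii), apply the Cauchy–Schwarz inequality to $v^*y(z)=\int_0^\infty e^{-zt}v^*e^{Wt}w\,dt$ and use $ww^T\preceq\sigma Q$.

For (iii), fix a real $v\ne0$ and let $F=v^TGv$. This is the Laplace transform of a nonnegative function, so $\beta=-\frac{d}{ds}\log F$ is nonnegative and nonincreasing. Cramer's rule for $(s-W)G+G(s-W)^T=Q$ gives $F=F_1/F_2$. Both polynomials have degree at most $n^2$, and the zeros of $F_2$ have real part less than $s_0$.

Put $\delta=s-s_0$ and $u=s-\delta/2$. For $t\in[s-\delta/4,s]$,

$$F(t)\le e^{-\beta(s)\delta/4}F(u),\qquad|F_2(t)|\le2^{n^2}|F_2(u)|.$$

The second bound holds because each zero of $F_2$ is at distance at least $\delta/2\ge|t-u|$ from $u$.

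Chebyshev's inequality states that a polynomial of degree at most $d$, bounded by 1 on $[-1,1]$, is bounded by $(2|x|)^d$ at real $|x|\ge1$. Rescaling $[s-\delta/4,s]$ to $[-1,1]$ sends $u$ to $-3$. Hence

$$|F_1(u)|\le12^{n^2}e^{-\beta(s)\delta/4}|F_1(u)|,$$

and so $\beta(s)\le10n^2/(s-s_0)$. Integrating this bound over $[s-\delta/(2n^2),s]$ proves (iii). ∎

By (i), $|y|_s$ and $k(s,s')$ are nondecreasing in $s$, and $k$ is nonincreasing in $s'$. We record three consequences, for $s_0<u\le s_1$ and $\operatorname{Re}z>u$:

$$|y(z)|_s^2\le\frac{\sigma\,k(s,u)}{2(\operatorname{Re}z-u)},\qquad\|k(\cdot,u)\|\le\frac{\|k\|}{\sqrt{u-s_0}},\qquad q(\theta)\lesssim\frac{\sigma n^2}{s-s_0}.\tag{B1}$$

The last follows from (ii) and (iii) with $z=s$.

### 2. Monotone kernels

Blockwise approximation of monotone matrices is a known device [9,10]. Lemma 2(iii) allows us to make its error relative to the $L^2$ norm.

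**Lemma 3.** *Let $Z(s,\theta')=\operatorname{tr}[G(s)^{-1}H(\theta')]$, where $H\succeq0$ is bounded. For each integer $j\ge1$, some kernel of rank $O(j\log n)$ lies within $C\|Z\|/\sqrt j$ of $Z$.*

*Proof.* Let $L=\lceil\log_2(2n^2)\rceil$. Set $J_i=[t_i,t_{i+1}]$ for $0\le i<L$ and $J_L=[t_L,s_1]$. Cut each $J_i$ into $j$ equal pieces, and replace $Z$ on each piece by its value at the left endpoint. The result has rank at most $j(L+1)$.

Fix $\theta'$. Since $Z$ is nonnegative and nondecreasing in $s$, the squared error integrated over $J_i$ is at most $j^{-1}|J_i|\max_{J_i}Z^2$. For $i<L$, monotonicity gives $|J_i|\max_{J_i}Z^2\le2\int_{J_{i+1}}Z^2ds$. For $i=L$, Lemma 2(iii) gives $|J_L|\max_{J_L}Z^2\le e^{20}\int_{J_L}Z^2ds$. Sum over $i$ and integrate over $\theta'$. ∎

### 3. Proof of Theorem 1

Put $\Xi=n\sigma$, $\Omega=\sigma n^2$ and $\eta=\frac{\Delta}{4}\,\Xi^{-10}$. Let $\chi$ be the indicator of the boundary layer $s'\le s_0+\eta$. By (A1),

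$$bK=q(\theta)+b'k+P-2X+Y,\tag{B2}$$

where

$$P=\chi\,|m'|_s^2,\qquad X=\chi\,\langle m,m'\rangle_s,\qquad Y=(1-\chi)\big(|m'|_s^2-2\langle m,m'\rangle_s\big).$$

*Step 1: centering does not cancel $k$ or $P$.* Since $k\ge n$ for $s'\le s$, Lemma 1 gives $1\lesssim\|k\|\lesssim\|T\|$.

To bound $P$, let $U(s,\theta')=-4\int\psi_{-1}(\nu)\,T\,d\nu$, so that $\|U\|\lesssim\|T\|$. Take $s'\le\bar s\le s$. Then $|m|_{s'}^2\le|m|_s^2\lesssim\Omega$ and $|m'|_{s'}\le|m'|_s$.

Now expand (A1). Terms depending only on $\theta'$ integrate to zero, as does $(b/b')k(s',s)$. Terms depending only on $\theta$ integrate to a function $-F(s)$. The cross terms are $O(\sqrt\Omega\,|m'|_s)$. Therefore

$$\Big|\,U+F(s)-\sqrt{1+s^2}\,|m'|_s^2\Big|\le\tfrac12|m'|_s^2+C(k+\Omega).\tag{B3}$$

For $s'\in[s_0+\Delta/4,\bar s]$, (B1) gives $|m'|_s^2\lesssim\sigma k(s,s_0+\Delta/8)$. Taking norms of (B3) over this range yields $\|F\|_{L^2[\bar s,s_1]}\lesssim\Omega\|T\|$.

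Next take norms of (B3) over the boundary layer. By monotonicity, the range $s\ge\bar s$ carries at least half of $\|P\|^2$. Hence

$$\|P\|\lesssim(1+\eta^{1/2}\Omega)\,\|T\|\lesssim\|T\|.$$

*Step 2: $X$ is small.* The function $\pi(s)=\int P(s,\theta')\,d\theta'$ is nondecreasing, so

$$\pi(\bar s)\lesssim\int\pi\,ds\lesssim\eta^{1/2}\|T\|.$$

For $\theta$ in the layer we have $q(\theta)\le P(\bar s,\theta)$. Outside it we use (B1). This gives

$$\int q\,d\theta\lesssim\Omega\log\Xi\;\|T\|,\qquad\|q\|\lesssim\Omega\,\eta^{-1/2}\|T\|.$$

Since $X^2\le qP$, splitting the integral at $s=\bar s$ gives

$$\|X\|^2\lesssim\pi(\bar s)\int q\,d\theta+\Omega\int\pi\,ds\lesssim\Omega\,\eta^{1/2}\log\Xi\;\|T\|^2\lesssim\frac{\|T\|^2}{n^2}.$$

*Step 3: $Y$ is nearly of low rank.* Cover the remaining values of $s'$ by $O(\log\Xi)$ intervals $s'-s_0\in[2^i\eta,2^{i+1}\eta]$. The disc of radius $2^i\eta$ about the midpoint of such an interval lies in $\operatorname{Re}z\ge s_0+\eta/2$. On that disc, (B1) gives

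$$|y(z)|_s^2\le E(s):=2\sigma\eta^{-1}k(s,s_0+\eta/4),\qquad\|E\|\lesssim\sigma\eta^{-3/2}\|T\|.$$

In $m'$, replace both functions $y(s')$ by their Taylor polynomials of degree $d$ at the midpoint. By Cauchy's estimate, $m'$ changes by $O(2^{-d}E^{1/2})$ in the norm $|\cdot|_s$. Thus $Y$ changes by $O(2^{-d}(E+q))$, which has norm at most $\|T\|/n$ for some $d=O(\log\Xi)$.

On each interval the new kernel is a polynomial of degree at most $2d$ in $s'$ and at most 2 in $1/b'$. Its total rank is $O(\log^2\Xi)$.

*Step 4: conclusion.* Centering removes the term $q/b$ from $K$. Apply Lemma 3 to $k$ and $P$ in (B2), and use Steps 1–3. For every $j\ge1$, the operator $T$ lies within $C(j^{-1/2}+n^{-1})\|T\|$ of an operator of rank $O(\log^2\Xi+j\log n)$.

Given $\ell\ge\ell_0=C\log^2\Xi$, choose $j\asymp\ell/\log n$ so that this rank is at most $\ell$. Spectral truncation is the best approximation of a given rank, so

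$$\sum_{i>\ell}\Lambda_i^2\lesssim\Big(\frac{\log n}{\ell}+\frac1{n^2}\Big)\|T\|^2 .$$

The left side vanishes for $\ell\ge n(n+3)$, so the term $n^{-2}$ can be absorbed. This proves (6).

It follows that $|\Lambda_{2\ell}|\lesssim\sqrt{\log n}\,\|T\|/\ell$ for $\ell\ge\ell_0$. Bound the first $O(\ell_0)$ eigenvalues by Cauchy–Schwarz and sum the rest up to $n(n+3)$:

$$\|T\|_*\lesssim(\log\Xi+\log^{3/2}n)\,\|T\|.\qquad∎$$

## Appendix C: An extremal non-spiking network

We prove Theorem 2. Since $\mathrm{PR}\ge1$, we may assume that $n$ is large.

### 1. Architecture

Let $J=\lfloor\log_{64}n\rfloor$, $R=2^J$ and $L=16^J$. For $1\le i\le J$, cut $[t_i,t_{i+1}]$ into $R$ equal cells. List the left endpoints of all cells as $x_1<\dots<x_{JR}$. To an endpoint from the $i$th interval attach the number $c_j=(2^i/R)^{1/2}\le1$. For small $\epsilon>0$, set

$$A_j=(2x_j-s_0)^L,\quad a_j=1+A_js_0^{-L},\quad\delta_j=\epsilon\,(a_j^2/c_j)^{2/3},\quad\lambda_j=s_0-\delta_j>0 .$$

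Module $j$ is a chain of $L$ populations, each driving the next with weight $\omega$. The last one drives a readout with weight $A_j\omega^{1-L}$, and the readout has self-weight $\lambda_j$. All other weights vanish.

The modules use $JR(L+1)<n$ populations. The rest, including the one that receives current, are isolated. The network is stable and its weights are nonnegative.

Divide the $i$th potential of each chain by $\omega^{i-1}$, which leaves $D$ unchanged, and let $\omega\to\infty$. In the limit the chain has unit weights and the readout weight is $A_j$. Drive and noise enter only the first population and the readout. The limiting covariance is positive definite, because the chain's impulse responses are linearly independent and the readout has its own noise. Hence $D$ converges uniformly at fixed $\epsilon$, and it suffices to treat the limit.

### 2. The leading kernel

The mean of readout $j$ is $\mu(1+A_js^{-L})/(s-\lambda_j)$. The corresponding diagonal entry $H_j$ of $G^{-1}$ is the reciprocal of its conditional variance, under $G$, given its chain.

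The impulse responses of the chain span the functions $t^ie^{-st}$ with $0\le i<L$. Modulo this span, the response of the readout to the chain's noise is $A_j\lambda_j^{-L}e^{-\alpha t}$, where $\alpha=s-\lambda_j$. In the orthonormal Laguerre basis $\sqrt{2s}\,L_i(2st)e^{-st}$, the function $e^{-\alpha t}$ has coefficients $\sqrt{2s}\,(\alpha-s)^i/(\alpha+s)^{i+1}$. Its squared distance from the span is therefore $\frac1{2\alpha}\big(\frac{s-\alpha}{s+\alpha}\big)^{2L}$. Adding the readout's own noise gives

$$H_j(s)=\frac{2N}{\mu}\,\frac{s-\lambda_j}{1+A_j^2(2s-\lambda_j)^{-2L}}.$$

Now let $\epsilon\to0$ with $n$ and $N$ fixed. Then $H_j\to\frac{2N}\mu(s-s_0)\chi_j$ uniformly, where

$$\chi_j(s)=\Big[1+\Big(\frac{2x_j-s_0}{2s-s_0}\Big)^{2L}\Big]^{-1},\qquad\big|\chi_j(s)-1_{s>x_j}\big|\le e^{-cL|s-x_j|}.\tag{C1}$$

In this limit $G(s)^{-1}\preceq G(s_1)^{-1}$ stays bounded. The entries of $G$ and $m$ are $O(1/(s-s_0+\epsilon))$, so they have $L^2$ norm $O(\epsilon^{-1/2})$. Hence $k$ and $\langle m,m'\rangle_s$ have norm $O(\epsilon^{-1})$.

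The mean of readout $j$ is $\mu a_j/(s-\lambda_j)+O(1)$, all other means are bounded, and $G$ is block diagonal over modules. Since $a_j^2\delta_j^{-3/2}=c_j\epsilon^{-3/2}$, we obtain in $L^2$

$$\epsilon^{3/2}\Big(K-\frac qb\Big)=\frac{2N\mu}{\sqrt3}\,S+o(1),$$

$$S(\theta,\theta')=\frac{s-s_0}{b}\sum_jc_j\chi_j(s)\,e_j(s'),\qquad e_j(s')=\frac{\sqrt3\,\delta_j^{3/2}}{(s'-s_0+\delta_j)^2}.$$

Thus $T$ is a scalar multiple of $\Pi(S+S^T)\Pi+o(1)$, and all ranks stay bounded.

### 3. Its singular values

The functions $e_j$ are nearly orthonormal. Their norms tend to 1, and for $i<j$,

$$\langle e_i,e_j\rangle\le(\sup e_j)\int e_i\le3\,(\delta_i/\delta_j)^{1/2}.$$

Also $a_{j+1}/a_j\ge\frac12(1+c4^{-J})^L$ and $c_{j+1}/c_j\le\sqrt2$. So $\delta_{j+1}/\delta_j\ge400$ for large $J$, and the off-diagonal row sums of the Gram matrix are at most $6/19$. For small $\epsilon$ its eigenvalues lie in $[\frac12,\frac32]$.

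Let $F:\mathbb R^{JR}\to L^2[s_0,s_1]$ have columns $c_j\chi_j$. Then $\|S\|\lesssim\|F\|$ and $\|S\|_*\gtrsim\|1_{s\ge\bar s}F\|_*$. Let $F_0$ have columns $c_j1_{s>x_j}$, which are supported in $s\ge\bar s$. By (C1),

$$\|F-F_0\|_*\lesssim JR\,L^{-1/2}\le1 .$$

We have $\|F_0\|^2=\sum_jc_j^2(s_1-x_j)\le J\Delta$. For the trace norm, restrict $F_0$ to the $i$th interval and to the columns arising from it. In the orthonormal basis of cell indicators, this block is $R^{-1}\sqrt{\Delta/2}$ times the $R\times R$ triangular matrix of ones. That matrix has singular values

$$\Big[2\sin\frac{(2l-1)\pi}{4R+2}\Big]^{-1},\qquad1\le l\le R,$$

whose sum is at least $cR\log R$. The $J$ blocks have disjoint rows and disjoint columns, so the sum of their trace norms is at most $\|F_0\|_*$. Hence

$$\|S\|\lesssim\sqrt J,\qquad\|S\|_*\gtrsim J\log R\asymp J^2 .$$

Finally, $S^T$ does not depend on $\nu$, so integration against $\psi_{-1}(\nu)$ gives $\|S+S^T\|_*\gtrsim\|S\|_*$. Centering costs $O(\sqrt J)$ in trace norm and cannot increase the $L^2$ norm. Taking $\epsilon$ small and then $\omega$ large gives $\mathrm{PR}\gtrsim J^4/J\asymp\log^3n$. ∎

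## Appendix D: An extremal spiking network

We prove Theorem 3. The upper bound is (5), and for the lower bound we may again assume that $n$ is large. We build a core of $O(p)$ populations with no injected current, where $p\asymp n$ is a power of two. Write $g=1/s$.

### 1. Change of variables

Population 0 projects with weight $-1$ to every core population, including itself, and has no other input from the network. Its potential solves $sV_0=\mu-\phi(V_0)$. Its rate $r_0(s)$ is continuous, positive and independent of $n$. The other mean-field potentials satisfy

$$V_i=V_0+g\sum_{j\ne0}W_{ij}r_j.\tag{D1}$$

Suppose $W$ is triangular with negative diagonal. The substitution $x=W^{-1}V$ leaves $D$ unchanged. We have $W^{-1}\mathbf 1=-e_0$, where $e_0$ is the coordinate vector of population 0. So the stationary law of $x$ has mean $m$ and covariance $bG$, where

$$m=g\,(r-\mu e_0),\qquad(s-\Gamma W)G+G(s-\Gamma W)^T=\operatorname{diag}(r)/N.\tag{D2}$$

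Lemma 1 applies with $m_1=0$. The kernel $k$ is independent of $N$, and $M$ is proportional to $N$. We will arrange that, for $N=1$,

$$\|k\|_*\ge cp\,\|k\|,\qquad\|M\|_*\ge cp\,\|M\|,\qquad\|M\|\text{ is as large as desired.}\tag{D3}$$

Equations (D1) and (D2) remain meaningful when diagonal entries of $W$ vanish. Their solutions depend continuously on $W$, uniformly in $s$, and $G$ stays positive definite. It therefore suffices to prove (D3) with $W_{ii}=0$ for $i\ne0$, and then to make these entries slightly negative.

### 2. Sign patterns

We use the standard sign vectors obtained from BCH codes [11], and generate them with a zigzag map, as in depth constructions for neural networks [12].

Rescale $g$ affinely to a variable $t\in[0,1]$. Cut $[0,1]$ into $p$ equal cells labeled by the field $\mathbb F_p$ of characteristic two, and let $\xi(t)$ be the label of the cell containing $t$. Let $z(t)$ be the continuous zigzag that maps each cell affinely onto $[0,1]$. With $\operatorname{Tr}$ the trace to $\mathbb F_2$, define for $i\in\mathbb F_p$

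$$\alpha_i(t)=(-1)^{\operatorname{Tr}(i\,\xi(t))},\qquad\beta_i(t)=(-1)^{\operatorname{Tr}(i^3\xi(t))},\qquad\varepsilon_i(t)=\alpha_i(t)\,\beta_i(z(t)).$$

For uniform $t$, the pair $(\xi(t),\xi(z(t)))$ is uniform on $\mathbb F_p^2$. For $i\ne j$, the values $i+j$ and $i^3+j^3=(i+j)^3+ij(i+j)$ determine $\{i,j\}$. The products $\varepsilon_i\varepsilon_j$ are thus distinct nontrivial characters. Together with the constant 1, they are orthonormal in $L^2(dt)$.

Fix signs $v_i=\pm1$ with $\sum_iv_i=0$, and put $Z(t,t')=\sum_iv_i\varepsilon_i(t)\varepsilon_i(t')$. Then

$$Z(t,t')^2=p+2\sum_{\{i,j\}}v_iv_j\,(\varepsilon_i\varepsilon_j)(t)\,(\varepsilon_i\varepsilon_j)(t').$$

This kernel has one singular value $p$ and $\binom p2$ singular values equal to 2. Therefore

$$\|Z^2\|_*=p^2,\qquad\|Z^2\|\le\sqrt3\,p .\tag{D4}$$

### 3. Architecture

*Control populations.* We have $|\phi(x)-x_+|\le\frac12$, where $x_+=\max(x,0)$. Suppose $F(s)$ is a linear combination of existing control rates. By (D1), a new population with input $\lambda F$ has a rate that, divided by $\lambda$, tends uniformly to $gF_+$ as $\lambda\to\infty$.

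Replace the jumps of $\alpha_i$ and $\beta_i$ by steep linear ramps, with $O(p)$ common knots. Start from a population whose only input is from population 0, so that its rate is $r_0$. Successive layers can then approximate the following functions, uniformly and arbitrarily well.

1. $gr_0$. The span of the rates now includes $r_0$ and $r_0t$.
2. $gr_0(t-u)_+$ for $u=0,1/p,\dots,(p-1)/p$. The span now includes $gr_0$, $gr_0t$ and $gr_0z$.
3. $g^2r_0$, $g^2r_0(t-u)_+$ and $g^2r_0(z-u)_+$, where $u$ is 0 or a knot. The span now includes every $g^2r_0\alpha_i(t)$ and $g^2r_0\beta_i(z)$.
4. $g^3r_0$ and $g^3r_0\big(\pm[\alpha_i(t)+\beta_i(z)]\big)_+$.

This takes $O(p)$ populations, whatever the accuracy. For signs, $|\alpha+\beta|-1=\alpha\beta$. We therefore obtain a sequence of control circuits and coefficients $l_{ij}$ such that

$$f_i:=g\sum_jl_{ij}r_j\longrightarrow a\,\varepsilon_i\quad\text{boundedly and almost everywhere},\qquad a=g^4r_0 .\tag{D5}$$

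*Outputs.* Add $2p$ populations $(i,\pm)$ that receive the control weights $\pm\kappa l_{ij}$. Their mean-field potentials are $V_0\pm\kappa f_i$. Define $\hat v\in\mathbb R^{2p}$ by $\hat v_{i,\pm}=v_i$. The weight vector from each control population onto the outputs lies in $\hat v^\perp$. So does the vector $-\mathbf 1$ from population 0.

*Balanced pairs.* The hyperplane $\hat v^\perp$ contains $\mathbf 1$, so it has a basis $\mathbf 1,w_2,\dots,w_{2p-1}$ of nonnegative vectors. Let $A$ be the matrix with columns $\omega^2\mathbf 1,\omega w_2,\dots,\omega w_{2p-1}$. For each column add two populations whose only input is from population 0. One projects onto the outputs with that column and the other with its negative. Both have rate $r_0$, so their mean effects cancel.

*Dale's law.* Replace each control population by two copies with identical inputs. Write its outgoing weights as a difference of two nonnegative vectors, and assign these to an excitatory and an inhibitory copy. Adding a multiple of $\mathbf 1$ lets us keep the output parts of both vectors in $\hat v^\perp$. The mean-field state is unchanged.

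### 4. Strong balanced input

Fix the control circuit and $\kappa$, take $N=1$, and let $\omega\to\infty$. By (D2), $G$ is the stationary covariance of

$$dx=-(s-\Gamma W)x\,d\tau+\operatorname{diag}(\sqrt r)\,dB_\tau .$$

Replace each balanced pair by its sum and its difference. Collect the differences in $\zeta$, the outputs in $y$, and all other variables in $x_o$. The $\zeta$ components of $m$ vanish. The law of $x_o$ and the $x_o$ components of $m$ do not depend on $\kappa$ or $\omega$.

The components of $\zeta$ are independent Ornstein–Uhlenbeck processes with decay rate $s$, and they are independent of $x_o$. Let $\gamma$ be the vector of output gains and $\Gamma_y=\operatorname{diag}\gamma$. By linearity,

$$y=y^0+\Gamma_yA\tilde\zeta,\qquad\tilde\zeta(\tau)=\int_0^\infty e^{-su}\zeta(\tau-u)\,du,$$

where $y^0$ is the output for $A=0$, and $(x_o,y^0)$ is independent of $(\zeta,\tilde\zeta)$. Each pair $(\zeta_j,\tilde\zeta_j)$ has the nonsingular covariance

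$$r_0\begin{pmatrix}1/s&1/(2s^2)\\1/(2s^2)&1/(2s^3)\end{pmatrix}.$$

Let $S\succ0$ be the covariance of $(x_o,y^0)$. Given $\zeta$, the covariance of $(x_o,y)$ is $S$ with $\frac{r_0}{4s^3}\Gamma_yAA^T\Gamma_y$ added to its output block. For a vector $w=(w_o,w_y)$ with no $\zeta$ component, it follows that

$$|w|_s^2=\max_\varphi\Big[2\varphi\cdot w-\varphi^TS\varphi-\frac{r_0}{4s^3}\,|A^T\Gamma_y\varphi_y|^2\Big].$$

As $\omega\to\infty$, this decreases to the maximum over those $\varphi$ for which $\varphi_y$ is a multiple of $u=\Gamma_y^{-1}\hat v$.

Every weight vector onto the outputs is orthogonal to $\hat v$. Hence $u\cdot y^0$ is driven only by the outputs' own noise. It is independent of $x_o$ and has variance $\sum_ju_j^2r_j/(2s)$, with the sum over outputs. Consequently

$$|w|_s^2\longrightarrow w_o^TS_{oo}^{-1}w_o+\mathcal Q_s(w_y),\qquad\mathcal Q_s(w_y)=\frac{2s\,(u\cdot w_y)^2}{\sum_ju_j^2r_j}.$$

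The matrix $G^{-1}$ stays bounded. Its $(x_o,y)$ block is at most $S^{-1}$, and its $\zeta$ block is at most the inverse of the covariance of $\zeta$ given $\tilde\zeta$. Meanwhile $\omega^{-4}G$ tends to $\frac{r_0}{2s^3}\gamma\gamma^T$ on the output block and to zero elsewhere. We obtain the bounded pointwise limits

$$\omega^{-4}k\to\frac{r_0'}{2s'^3}\,\mathcal Q_s(\gamma'),\qquad M\to M_o+\mathcal Q_s(g'r_y'-gr_y).\tag{D6}$$

Here $r_y$ lists the output rates, primes denote evaluation at $s'$, and the bounded kernel $M_o$ does not depend on $\kappa$.

### 5. Strong control input

Move along the sequence (D5), letting $\kappa\to\infty$ so fast that $\kappa^{-3}\|M_o\|\to0$. As $x\to+\infty$,

$$\phi(x)\sim x,\qquad\phi'(x)\to1,\qquad\phi(-x)\sim\frac1{8x},\qquad\phi'(-x)\sim\frac1{8x^2}.$$

For almost every $s$, output $(i,\varepsilon_i)$ becomes active and output $(i,-\varepsilon_i)$ becomes silent. The vector $u/(8\kappa^2a^2)$ tends to $v_i$ on silent outputs and to 0 on active ones. Also $\sum_ju_j^2r_j\sim8p\,\kappa^3a^3$. Both $\gamma$ and $r_y/(\kappa a)$ tend to the indicator of the active outputs.

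The sum of $v_i$ over the outputs that are silent at $s$ and active at $s'$ is

$$\sum_iv_i\,\frac{1-\varepsilon_i\varepsilon_i'}2=-\frac Z2 .$$

Therefore, almost everywhere,

$$\kappa^{-1}\mathcal Q_s(\gamma')\to\frac{4sa}{p}\,Z^2,\qquad\kappa^{-3}\mathcal Q_s(g'r_y'-gr_y)\to\frac{4sa\,(g'a')^2}{p}\,Z^2 .\tag{D7}$$

The Cauchy–Schwarz inequality gives $\mathcal Q_s(w)\le2s\sum_jw_j^2/r_j=O(\kappa|w|^2)$. So both limits are bounded and hold in $L^2$.

By (D6) and (D7), choosing $\omega$ large enough at each stage makes $\kappa^{-1}\omega^{-4}k$ and $\kappa^{-3}M$ converge in $L^2$. Their ranks are $O(n^2)$, so they also converge in trace norm. Each limit is $Z^2/p$ multiplied by a function of $s$ and a function of $s'$. These functions, and the Jacobian $|dt/ds|$, are bounded above and below independently of $p$. Thus (D4) gives the two inequalities in (D3). Moreover $\|M\|$ grows like $\kappa^3$, which gives the last part of (D3).

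### 6. Conclusion

The two inequalities in (D3) do not depend on $N$. For large $p$, Lemma 1 and (A1) give, for every $N\ge1$,

$$\|T_{\rm core}\|_*\gtrsim p\,(\|k\|+\|M\|),\qquad\|T_{\rm core}\|\lesssim\|k\|+\|M\|.$$

Choose $p\asymp n$ so that the core has fewer than $n$ populations. Leave the others isolated with self-weight $-1$, and let one of them be the population that receives current. They add to $T$ an operator of trace norm at most $C'N$, where $C'$ does not depend on $N$ or on the core weights.

By (D3) we can make $\|M\|/N$ much larger than $C'$. Both estimates then hold for the full network, and $\mathrm{PR}\gtrsim p^2\asymp n^2$. ∎
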